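# Beyond Tail Estimates: A Short Proof of a Corrected Rank Bound for Interactive User Intention Understanding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang and Tang state a bound on the expected rank of a target item after $t$ yes-or-no questions on a random tag matrix, when each answer is wrong with probability $p$. Their proof treats the asked columns as independent and uses two binomial estimates and an invalid application of Jensen's inequality. Under the same independence assumption, we give a short proof from the coefficients of one symmetric Laurent polynomial. It yields their inequality, with its exact constant, for $p\le 8/17\approx0.4706$. For every $p\le1/2$ it yields the inequality with $t-1$ replaced by $t$ in one exponent. The unrestricted statement is false. It fails for every $p\ge0.48$, and for every $0<p<1/2$ it fails when their adaptive rule selects the tags and may repeat them. For $8/17<p<0.48$ we obtain the original constant only to within 4%.**

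## I. Introduction

A user who cannot describe an item may still be able to answer questions about it. Yang and Tang [9] built a questioner on this observation and gave two guarantees on the rank of the user's target. Their Theorem 1 is a short weight count that depends on a progress parameter $\alpha$. Their Theorem 2, the subject of this note, removes that parameter. For $n$ items whose tags are present independently with probability $\tau$, it asserts that the rank $L$ after $t$ questions satisfies

$$\mathbb E[L]\le \frac{(2r)^t n}{2}\,e^{s}+1, \tag{1}$$

where

$$r=(2-4p)\tau^2-(2-4p)\tau+1-p,\qquad s=-t/4+p(t-1)(1-p).$$

A proof of (1) has to deal with three difficulties.

**Dependence.** The target and a competing item are scored against the same answers. Their mismatch counts are in general dependent, but [9, Eq. 51] treats them as independent.

**Averaging.** The argument in [9] fixes the number of wrong answers, estimates a binomial tail, and then averages. The averaging step [9, Eq. 57] uses $\mathbb E[e^Z]\le e^{\mathbb E[Z]}$, which is Jensen's inequality reversed.

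**Question selection.** The calculation in [9, Eqs. 45–49] assumes that the asked columns have independent entries. This can fail when the questioner inspects the matrix. We make the assumption explicit and call it *fresh tags*.

This note makes three contributions.

First, for fresh tags and all $p\le1/2$, we prove (1) with $t-1$ replaced by $t$ in $s$. We follow the difference of the two mismatch counts, which has independent steps. No conditioning, tail estimate or averaging inequality is needed.

Second, one further observation in the same proof gives (1) exactly as stated, for fresh tags and $p\le 8/17$.

Third, we show that no proof of the unrestricted statement exists. Even with fresh tags, (1) fails for every $p\ge0.48$. For the adaptive rule of [9] with repeats allowed, it fails for every $0<p<1/2$.

Section II discusses earlier work. Sections III and IV describe the model and the method. Section V states the bounds, Section VI states the counterexamples, and Section VII concludes. The proofs are in the Appendix.

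## II. Related Work

**Multiplicative Weights.** Comparing one item's weight with the total weight is the argument of Littlestone and Warmuth [8]. It is standard in noisy search; see, for example, [5]. Theorem 1 of [9] is an instance. We include it with its original proof for completeness and claim no simplification of it.

**Hypothesis Testing and Guessing.** Our main tool is the exponential change of measure behind the Chernoff and Bhattacharyya bounds [4], [6]. The factor $1/2$ obtained from symmetry is also classical [6]. The closest results on expected rank are Arikan's guessing bounds [1] and their sharpening by Boztaş [3]. At $\tau=1/2$, our decay rate is the cutoff rate of the binary symmetric channel, as one would expect from [1]. Theorem 2(a) below applies these known ideas to the model of [9].

**Constants and Lower Bounds.** Improving a Chernoff constant through local information about the tilted distribution is the method of Bahadur and Rao [2]. We need only the elementary fact that the central coefficient is the largest. Our adaptive counterexample uses the familiar likelihood comparison for a rarely sampled alternative, as in Lai and Robbins [7]. We know of no other proof or correction of (1).

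## III. Problem

There are $n$ items and $m$ tags. The entry $x_{jq}\in\{0,1\}$ of the tag matrix records whether item $j$ has tag $q$. The target $v$ is chosen independently of the matrix. When asked about tag $q$, the user reports $x_{vq}$, flipped with probability $p$ independently of everything else.

*Definition 1:* **Rank.** Let $N_j$ be the number of the $t$ answers that disagree with item $j$. Let $Y_t=N_v$ be the number of wrong answers. As in the proof of [9, Theorem 2], the rank of the target is

$$L=1+\#\{j: N_j<Y_t\}.$$

*Definition 2:* **Fresh Tags.** The tags are fresh if the $nt$ entries of the $t$ asked columns are independent Bernoulli($\tau$) variables, independent of the target and of the user's errors.

On a random tag matrix, this holds whenever $t$ distinct tags are chosen without inspecting columns that have not yet been asked.

## IV. Approach

### A. Framework

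The questioner of [9] fixes a discount factor $\gamma$ and gives item $j$ the weight $\gamma^{N_j}$. For $0<\gamma<1$, exactly $L-1$ items are strictly heavier than the target. For $\gamma=0$, at most $L-1$ are.

Interactive Heuristic Search (IHS) with lookahead $k$ finds $k$ tags that maximize the weight removed under the worst of the $2^k$ answer vectors [9, Eq. 8]. It asks the first of them and then chooses again. We take this maximization to be exact, with any fixed rule for ties. The case $k=1$ is the greedy rule of [9].

### B. The Difference of Two Scores

Fix $j\ne v$ and put $D=Y_t-N_j$, so that $j$ outranks the target exactly when $D>0$. A fresh tag separates the two items with probability

$$d=2\tau(1-\tau)\le 1/2.$$

A tag that does not separate them leaves $D$ unchanged. A separating tag raises $D$ by one if the user errs and lowers it by one otherwise. With fresh tags, therefore,

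$$\mathbb E[z^D]=\bigl(1-d+dp\,z+d(1-p)z^{-1}\bigr)^t. \tag{2}$$

The proof rescales $z$ to make this expression symmetric in $z$ and $z^{-1}$.

## V. Theoretical Analysis

**Ranking on an Arbitrary Matrix.** The first bound holds for any selection rule.

*Theorem 1 (Yang and Tang [9]):* Let $0<\gamma<1$. Suppose that, on every answer sequence, each round removes at least a fixed fraction $\alpha$ of the total weight. Then at most $B=n(1-\alpha)^t\gamma^{-Y_t}$ items weigh at least as much as the target, and

$$\mathbb E[B]=n\Bigl[(1-\alpha)\Bigl(1+\frac p\gamma(1-\gamma)\Bigr)\Bigr]^t.$$

**Ranking on a Random Matrix.** Put $\varepsilon=1/2-p$. The parameters of (1) become

$$2r=1+2\varepsilon(1-2d),\qquad s=-\tfrac14-(t-1)\varepsilon^2. \tag{3}$$

For $p\le1/2$, also put

$$\sigma=\sqrt{p(1-p)},\qquad \theta=\sqrt{p/(1-p)},\qquad \rho=1-d+2d\sigma.$$

*Theorem 2:* Assume fresh tags, and let $n,t\ge1$ and $0\le\tau\le1$.

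(a) If $0\le p\le1/2$, then

$$\mathbb E[L]\le 1+\frac\theta2(n-1)\rho^t\le 1+\frac{(2r)^tn}{2}\,e^{-t/4+pt(1-p)}.$$

(b) If $0\le p\le 8/17$, then

$$\mathbb E[L]\le 1+\frac7{18}(n-1)\rho^t\le 1+\frac{(2r)^tn}{2}\,e^{s}.$$

Part (b) contains (1), and its middle expression can be much smaller. For example, $p=0.1$ and $\tau=0.2$ give $\rho=0.872$, whereas the right side of (1) grows with $t$. Both theorems are proved in the Appendix.

## VI. Counterexamples

### A. Large Error Probability

The constant $8/17$ in Theorem 2(b) cannot be raised to $0.48$.

*Proposition 1:* With fresh tags, $n=1000$, $t=25$ and $\tau=1/2$, inequality (1) fails for every $p\in[0.48,1]$.

For instance, at $p=1/2$ the expected rank is about $444.4$, while (1) claims at most about $390.4$. By continuity, each failure persists for $\tau$ near $1/2$. The condition $r>1-r$ used in [9] therefore does not rescue the statement.

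### B. Adaptive Selection

The assumption of fresh tags cannot be dropped either.

*Proposition 2:* Let $0<p<1/2$, $0<\gamma<1$, $k\ge1$ and $\tau=1/2$. Suppose that the target is uniformly random and that IHS with lookahead $k$ may repeat tags. Then, for a suitable size $n=m$ of the random tag matrix, (1) fails for all sufficiently large $t$.

## VII. Conclusion and Future Work

With fresh tags, one generating function proves the bound of Yang and Tang for $p\le8/17$, and a corrected bound for all $p\le1/2$. The original bound is false for $p\ge0.48$.

Two questions are not settled here. One is the exact range of validity of (1) within $8/17<p<0.48$, where we lose a factor of at most $1.04$ in the constant (see the remark in Appendix B). The other is whether (1) holds for small $p$ when IHS selects $t<m$ tags without repetition.

## VIII. Appendix

### A. Theorem 1

*Proof:* The total weight is at most $n(1-\alpha)^t$, so at most $B$ items can have weight $\gamma^{Y_t}$ or more. The errors are independent, so $\mathbb E[\gamma^{-Y_t}]=(1-p+p/\gamma)^t$. ■

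### B. Theorem 2

*Proof:* If $p=0$, then $L=1$ and only the final comparison below is needed. Let $0<p\le1/2$ and expand

$$\bigl(1-d+d\sigma(z+z^{-1})\bigr)^t=\sum_u a_uz^u .$$

Then $a_u=a_{-u}\ge0$. Replacing $z$ by $\theta z$ gives (2), and setting $z=1$ gives $\rho^t$. Hence

$$\Pr[D>0]=\sum_{u\ge1}\theta^ua_u,\qquad \rho^t=a_0+2\sum_{u\ge1}a_u. \tag{4}$$

Since $\theta\le1$, we get $\Pr[D>0]\le\theta\rho^t/2$. As $\mathbb E[L]=1+(n-1)\Pr[D>0]$, this is the first inequality of (a).

For (b), note that $1-d\ge2d\sigma$, so

$$a_u=\frac1{2\pi}\int_0^{2\pi}(1-d+2d\sigma\cos\varphi)^t\cos(u\varphi)\,\mathrm d\varphi\le a_0 .$$

Write $x_+=\max(x,0)$. For any $c>0$, (4) now gives

$$\Pr[D>0]-c\rho^t=\sum_{u\ge1}(\theta^u-2c)a_u-ca_0\le a_0\Bigl(\sum_{u\ge1}(\theta^u-2c)_+-c\Bigr). \tag{5}$$

Take $c=7/18$. If $p\le8/17$, then $\theta^2\le8/9$. Thus $\theta,\theta^2,\theta^3,\theta^4$ are at most $0.95,\ 0.89,\ 0.84,\ 0.80$, and all higher powers are below $7/9$. The last sum in (5) is at most $3.48-28/9<7/18$. This proves the first inequality of (b).

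Finally, we compare $\rho$ with $r$. We have $\sigma=\sqrt{1/4-\varepsilon^2}\le1/2-\varepsilon^2$ and $\varepsilon^2\le2\varepsilon(1-\varepsilon^2)$. By (3),

$$\rho\le 1-\varepsilon^2+(1-2d)\varepsilon^2\le 2r(1-\varepsilon^2)\le 2r\,e^{-\varepsilon^2}.$$

The second inequality of (a) follows because $-t\varepsilon^2=-t/4+pt(1-p)$. That of (b) follows because $7/9<e^{-1/4}$ and $-1/4-t\varepsilon^2\le s$. ■

*Remark:* If $p\le0.48$, then $\theta^2\le12/13$. The first six powers of $\theta$ are then at most $0.961,\ 0.924,\ 0.887,\ 0.853,\ 0.819,\ 0.787$, so the right side of (5) is nonpositive for $c=0.404$. Since $0.404<1.04\,e^{-1/4}/2$, inequality (1) holds for fresh tags in this range once its first term is multiplied by $1.04$.

### C. Proposition 1

*Proof:* At $\tau=1/2$, the count $N_j$ is Binomial$(25,1/2)$ and independent of the errors. Put

$$F(p)=\Pr[Y_{25}>N_j],\qquad b=\binom{50}{25}2^{-50}<0.113.$$

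By symmetry, $F(1/2)=(1-b)/2$. By (3), inequality (1) reads

$$999\,F(p)\le500\,e^{-1/4-24\varepsilon^2}. \tag{6}$$

Differentiating the binomial tail gives $F'(p)=25\Pr[Y_{24}=N_j]\ge0$. The event $Y_{24}=N_j$ says that the difference after 24 rounds equals the last mismatch indicator of $j$, which is an independent fair bit. For $0<p\le1/2$, its probability is therefore $(a_0+\theta a_1)/2$, with the coefficients taken at $t=24$. This is nondecreasing in $p$, because $\sigma$ and $\theta$ are. At $p=1/2$ it equals $\binom{49}{25}2^{-49}=b$. Hence, for $0<p\le1/2$,

$$F(p)\ge(1-b)/2-25b\varepsilon>0.4435-2.825\,\varepsilon .$$

For $0.48\le p\le0.482$, the left side of (6) exceeds $999\cdot0.387>386.6$, and the right side is below $386.5$. For $p\ge0.482$, monotonicity shows that the left side exceeds $999\cdot0.392>391$, and the right side is below $390$. ■

### D. Proposition 2

*Proof:* Choose an integer $h\ge k$ with $\theta^{2/h}>e^{-\varepsilon^2}$, and let $n=m=2h+2$. With probability $2^{-n^2}$ the tag matrix is the identity, so that each question asks whether one particular item is the target. Condition on this event. Call an item *light* if its weight is below the current maximum.

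We claim that a "yes" always leaves at least $h$ light items. If at least $h+1$ items were light beforehand, all of them stay light except possibly the one asked about.

Otherwise, at least $h+2$ items share the maximum weight $w$. For any $k$ tags, an answer vector containing a "yes" removes weight at least $(h+1)(1-\gamma)w$. The all-"no" vector removes at most $k(1-\gamma)w$, so it is the worst case. It removes exactly that amount if and only if the tags belong to $k$ distinct heaviest items. IHS therefore asks about a heaviest item, and a "yes" makes all the others light. This proves the claim.

Let $\ell$ be a sequence of $t$ answers ending in "yes". It determines the questions, and by the claim some item $v(\ell)$ ends light after being asked about at most $t/h$ times. Let $P_0(\ell)$ be the probability of $\ell$ when each answer is independently "yes" with probability $p$.

If the target is $v(\ell)$, the answer probabilities differ from those of $P_0$ only in rounds that ask about $v(\ell)$. In each such round the ratio is at least $p/(1-p)=\theta^2$. So $\ell$ has probability at least $\theta^{2t/h}P_0(\ell)$, and it results in $L>1$. The values $P_0(\ell)$ of the sequences ending in "yes" sum to $p$. Removing the conditioning gives

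$$\mathbb E[L]-1\ge 2^{-n^2}\,\frac pn\,\theta^{2t/h}.$$

By the choice of $h$, this exceeds $\frac n2e^{-1/4-(t-1)\varepsilon^2}$ for all large $t$, contradicting (1). ■
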